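\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Validity of Venn Predictors by Swapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper simplifies the proof of Vovk and Petej's theorem
  that one of the two probabilities output by a Venn predictor is perfectly calibrated.
  Earlier proofs establish calibration within the sample
  and then transfer it to the test observation.
  We show that the first stage can be dropped:
  it is enough to swap the test observation with a member of its own class.
  We also include short self-contained proofs of the converse theorem
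  and of the validity of Venn--Abers predictors.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Venn prediction goes back to \cite{VSN},
and the now standard form of its validity guarantee
is Theorem~1 of Vovk and Petej \cite{VP}.
Section~\ref{sec:VP} recalls the definitions
and proves that theorem (Theorem~\ref{thm:validity} below)
for every Venn taxonomy and every measurable object space.
The proof consists of a symmetry check and one line of calculation.

The original proof conditions on the multiset of all observations
and pools the classes that have the same frequency of 1s.
Van der Laan and Alaa \cite{LA24,LA25} and Allen et al.\ \cite{Allen}
isolated the principle behind it:
under exchangeability, calibration within the sample implies calibration for the test observation.
Gavrilopoulos and Ziegel \cite{GZ} derive this principle
from the conditional law of an observation given the empirical distribution.
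See also \cite[Section~12.4]{ABB} for a textbook account
and \cite{PV} for an extension to unbounded regression.
The argument through in-sample calibration is already short,
so in Section~\ref{sec:VP} we set out the shortest version of it that we know
and identify the step that our proof removes.

The tools that we use are old.
The model for our argument is the textbook proof
that $\Expect(Y_n\mid\bar Y)=\bar Y$ for the mean $\bar Y$ of exchangeable $Y_1,\ldots,Y_n$.
Dividing a quantity equally among the members of a random class
is a standard way of applying the mass-transport principle \cite{BLPS}.
The closest ideas in conformal prediction
are the exchangeability of symmetrically selected observations
(see \cite{ABB} and \cite[Lemma~1]{SCRC})
and the reference sets that Jin and Ren \cite{JR} define by swaps.
Our contribution is the resulting direct proof of calibration,
which we have not seen elsewhere.

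Two companion results of \cite{VP} are included to make the account complete.
Theorem~\ref{thm:uniqueness} in Section~\ref{sec:VP} is the converse of Theorem~\ref{thm:validity}.
Its original proof appeals to the completeness of the order statistic;
we use instead the polynomial argument of Halmos \cite{Halmos} that underlies completeness,
and obtain the conclusion for all data rather than almost surely.
Section~\ref{sec:VAP} checks that Theorem~\ref{thm:validity} covers Venn--Abers predictors,
with a standard perturbation argument (cf.\ \cite{BBBB,LA24})
in place of an analysis of the algorithm for isotonic regression.
Neither result is used in the proof of Theorem~\ref{thm:validity}.

\section{Venn predictors}
\label{sec:VP}

Let $\mathbf{X}$ be a measurable space of \emph{objects}.
An \emph{observation} is an element of $\mathbf{Z}:=\mathbf{X}\times\{0,1\}$,
and its second component is its \emph{label}.
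We write $z=(z_1,\ldots,z_n)$, with $z_i=(x_i,y_i)$, for a sequence of observations.
A \emph{swap} is a permutation $\tau$ of $\{1,\ldots,n\}$
that exchanges two (possibly equal) indices and fixes the rest,
and $z^\tau:=(z_{\tau(1)},\ldots,z_{\tau(n)})$.

A \emph{Venn taxonomy} $A$ provides, for each $n\ge2$ and $z\in\mathbf{Z}^n$,
a partition of $\{1,\ldots,n\}$ into \emph{classes};
the class containing $j$ is denoted by $A(j\mid z)$.
The sets $\{z: i\in A(j\mid z)\}$ must be measurable,
and the classes must follow the observations when these are reordered:
\begin{equation}\label{eq:equivariance}
  A(\tau(j)\mid z^\tau)=\tau\bigl(A(j\mid z)\bigr)
\end{equation}
for all $j$, $z$, and swaps $\tau$.
Since swaps generate all permutations,
this is the usual requirement of equivariance.\footnote{The formula printed in \cite{VP}
  for a general permutation $\pi$ should have $\pi^{-1}$ acting on the two indices.
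  Both readings give \eqref{eq:equivariance}, because $\tau^{-1}=\tau$,
  so Theorem~\ref{thm:validity} covers both.}

Given a training sequence $z_1,\ldots,z_l$ and a test object $x$, put $n:=l+1$.
The \emph{Venn predictor} based on $A$ outputs $(p_0,p_1)$,
where $p_y$ is the mean label in the class of the test object
when the latter is given the label $y$:
\begin{equation}\label{eq:Venn}
  p_y:=\frac{1}{|A(n\mid z)|}\sum_{i\in A(n\mid z)}y_i,
  \qquad
  z:=(z_1,\ldots,z_l,(x,y)).
\end{equation}

\subsection*{Validity of Venn predictors}

Following \cite{VP}, we call a $[0,1]$-valued random variable $P$
\emph{perfectly calibrated} for a binary random variable $Y$
when $\Expect(Y\mid P)=P$ a.s.
If $P$ takes finitely many values, as the fractions \eqref{eq:Venn} do,
this means that, for every $p$,
\begin{equation}\label{eq:calibration}
  \Expect\bigl(Y1_{\{P=p\}}\bigr)=\Expect\bigl(P1_{\{P=p\}}\bigr).
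\end{equation}
Any $\{0,1\}$-valued random variable is called a \emph{selector}.

\begin{theorem}[{\cite[Theorem~1]{VP}}]\label{thm:validity}
  Suppose that $l\ge1$ and that the observations $(X_1,Y_1),\ldots,(X_l,Y_l),(X,Y)$
  are IID, or merely exchangeable.
  Let $(P_0,P_1)$ be the output of a Venn predictor
  trained on the first $l$ of them and applied to $X$.
  Then $P_S$ is perfectly calibrated for $Y$ for some selector $S$, namely for $S:=Y$.
\end{theorem}

The idea is that the prediction cannot tell the test observation
from the other members of its class,
so under the expectation sign the test label can be traded for any of their labels.

\begin{proof}
  Put $n:=l+1$ and $(X_n,Y_n):=(X,Y)$,
  and regard all random variables as functions of the data $z\in\mathbf{Z}^n$.
  Let $C:=A(n\mid z)$, so that $P:=P_Y$ is the mean label in $C$.
  Fix $p$, and set $W_i:=1_{\{i\in C,\,P=p\}}/|C|$ for $i=1,\ldots,n$.

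  The swap $\tau$ of $i$ and $n$ does not change $W_i$.
  Indeed, if $i\in C$, then \eqref{eq:equivariance} gives
  \begin{equation}\label{eq:swap}
    A(n\mid z^\tau)=\tau\bigl(A(i\mid z)\bigr)=\tau(C)=C,
  \end{equation}
  so the swap preserves $C$ and, as it only reorders the labels in $C$, also $P$.
  Being its own inverse, it then also maps the set $\{i\notin C\}$, where $W_i=0$, to itself.

  The swap preserves the distribution of the data and exchanges $Y$ with $Y_i$.
  Therefore
  \begin{equation}\label{eq:main}
    \Expect\bigl(Y1_{\{P=p\}}\bigr)
    =\sum_{i=1}^n\Expect(YW_i)
    =\sum_{i=1}^n\Expect(Y_iW_i)
    =\Expect\bigl(P1_{\{P=p\}}\bigr),
  \end{equation}
  the outer equalities holding by the definitions of $W_i$ and $P$.
\end{proof}

For comparison, the argument through in-sample calibration has three steps.
\begin{enumerate}
\item
  Attach a prediction $P^{(i)}$ to every observation in the sample,
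  namely the mean label in its class.
\item
  Prove the in-sample identity $\sum_i(Y_i-p)1_{\{P^{(i)}=p\}}=0$,
  by decomposing the set $\{i:P^{(i)}=p\}$ into classes and summing over each.
\item
  Transfer this identity to the test observation.
  This is done either by conditioning on the multiset of observations or,
  more economically, by a symmetry check
  showing that all $n$ summands have the same expectation.
\end{enumerate}
In our proof the weights $W_i$ take the place of step~1,
and the swap takes the place of the symmetry check in step~3.
Step~2 has no counterpart.
We never form a prediction for a training observation,
look at a second class, or use a conditional distribution.

\begin{remark}
  The omitted step is not concealed in \eqref{eq:main},
  since the calculation works even when no partition is given.
  It applies to any measurable choice of a single set $C(z)\ni n$
  such that $C(z^\tau)=C(z)$ whenever $\tau$ swaps $n$ with an element of $C(z)$.
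  For example, $C:=\{2,\ldots,n\}$ gives $p_y=(y_2+\cdots+y_l+y)/l$.
  This is the non-Venn predictor whose calibration is verified separately in \cite{VP}
  by a computation with binomial coefficients.
  The proof also applies to integrable real-valued labels
  once $P=p$ is replaced by $P\in B$ for a Borel set $B$.
\end{remark}

Unbiasedness in the large follows as in \cite{VP}.

\begin{corollary}
  Under the conditions of Theorem~\ref{thm:validity},
  \[
    \Expect\min(P_0,P_1)\le\Prob(Y=1)\le\Expect\max(P_0,P_1).
  \]
\end{corollary}

\begin{proof}
  Summing \eqref{eq:main} over $p$ gives $\Prob(Y=1)=\Expect P_Y$,
  and $P_Y\in\{P_0,P_1\}$.
\end{proof}

We now turn to the converse, keeping $l$ and $n=l+1$ fixed.
A \emph{multiprobabilistic predictor} $F$ assigns a set $F(z_1,\ldots,z_l,x)\subseteq[0,1]$
to each training sequence and test object.
(The notation of \cite{VP} omits $x$; we allow $F$ to depend on it or not.)
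An \emph{invariant selector} for $F$ is a measurable $f:\mathbf{Z}^n\to[0,1]$
that is symmetric in its first $l$ arguments
and satisfies $f(z)\in F(z_1,\ldots,z_l,x_n)$ for all $z$.

\begin{theorem}[{cf.\ \cite[Theorem~2]{VP}}]\label{thm:uniqueness}
  Suppose that $F$ has an invariant selector $f$
  such that $f(Z_1,\ldots,Z_n)$ is perfectly calibrated for $Y_n$
  whenever the observations $Z_i=(X_i,Y_i)$ are IID.
  Then there is a Venn predictor whose outputs satisfy
  \[
    p_y=f(z_1,\ldots,z_l,(x,y))\in F(z_1,\ldots,z_l,x)
  \]
  for all $z_1,\ldots,z_l$, $x$, and $y$.
\end{theorem}

\begin{proof}
  Let $f_i(z)$ be the value of $f$ when $z_i$ is moved to the last place.
  As in \cite{VP}, set $A(j\mid z):=\{i:f_i(z)=f_j(z)\}$;
  for sequences of length other than $n$, use a single class.
  This is a Venn taxonomy, since the $f_i$ are measurable
  and $f_{\tau(i)}(z^\tau)=f_i(z)$.

  Fix $z$ and put $p:=f(z)$.
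  We have to show that $p$ is the mean label in $A(n\mid z)$.
  By calibration, the function $h(z'):=(y'_n-p)1_{\{f(z')=p\}}$ of $z'\in\mathbf{Z}^n$
  has mean zero under every IID distribution.
  Drawing the observations from the distribution proportional to $\sum_i t_i\delta_{z_i}$,
  where $t_1,\ldots,t_n>0$ and $\delta$ denotes a point mass, we obtain
  \[
    \sum_{i_1,\ldots,i_n=1}^n t_{i_1}\cdots t_{i_n}\,h(z_{i_1},\ldots,z_{i_n})=0.
  \]
  A polynomial that vanishes on a nonempty open set has zero coefficients.
  The coefficient of $t_1\cdots t_n$ is the sum of $h$ over the $n!$ orderings of $z$,
  and so
  \[
    l!\sum_{i\in A(n\mid z)}(y_i-p)=0.
    \qedhere
  \]
\end{proof}

\section{Venn--Abers predictors}
\label{sec:VAP}

A \emph{scoring classifier} turns a sequence $z\in\mathbf{Z}^n$
into a function $s_z:\mathbf{X}\to\mathbb{R}$.
As is implicit in \cite{VP}, we assume that $s_z$ does not depend on the order of $z$
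and that the scores $s_z(x_i)$ are measurable in $z$.
The \emph{isotonic calibrator} \cite{Ayer} is the nondecreasing function
$g:\{s_z(x_1),\ldots,s_z(x_n)\}\to[0,1]$
whose \emph{fitted values} $q_i(z):=g(s_z(x_i))$ maximize
\begin{equation}\label{eq:likelihood}
  \prod_{i:y_i=1}q_i\prod_{i:y_i=0}(1-q_i).
\end{equation}
The maximum is attained by compactness, and it is at least $2^{-n}$ (take $g=1/2$).
The maximizer is unique because the logarithm of \eqref{eq:likelihood}
is strictly concave where it is finite.
The \emph{Venn--Abers predictor} outputs
$p_y:=q_n(z_1,\ldots,z_l,(x,y))$ for $y=0,1$, where again $n=l+1$.

\begin{proposition}[{\cite[Proposition~1]{VP}}]
  Every Venn--Abers predictor is a Venn predictor,
  and so Theorem~\ref{thm:validity} applies to it.
\end{proposition}

\begin{proof}
  Set $A(j\mid z):=\{i:q_i(z)=q_j(z)\}$.
  The fitted values are measurable,
  since they are determined by the labels and the finitely many comparisons between scores.
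  Uniqueness gives $q_{\tau(i)}(z^\tau)=q_i(z)$, so $A$ is a Venn taxonomy.
  By Lemma~\ref{lem:mean} below, $q_n(z)$ equals the mean \eqref{eq:Venn}.
\end{proof}

\begin{lemma}\label{lem:mean}
  If exactly $m\ge1$ observations have fitted value $p$,
  and $k$ of them have label $1$, then $p=k/m$.
\end{lemma}

\begin{proof}
  These observations contribute the factor $p^k(1-p)^{m-k}$ to \eqref{eq:likelihood}
  (with $0^0:=1$), and the remaining factors are positive.
  As a function of $p$, this factor strictly increases on $[0,k/m]$
  and strictly decreases on $[k/m,1]$.
  If $p\ne k/m$, move the value $p$ of $g$ slightly towards $k/m$.
  Since $g$ has finitely many values, it stays nondecreasing,
  while \eqref{eq:likelihood} grows.
  This contradicts maximality.
\end{proof}

\section{Conclusion}

This paper has derived the validity of Venn predictors from a single property, \eqref{eq:swap}:
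the class of the test observation is unchanged
when the test observation is swapped with one of its members.
In-sample calibration remains the natural tool for the converse theorem,
but the proof of validity can do without it.

\end{document}
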